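# Learning Unstable Parabolic Dynamics from Sparse Labels and a Noisy Source: Optimal Estimation via the Lyapunov Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed learning of an evolution equation combines exact values of the solution with noisy samples of the source. When the dynamics are unstable or chaotic, the source noise is amplified exponentially in time, and the labels have to contain it. We determine how well they can do so for semilinear parabolic systems and smooth Navier–Stokes flows on the torus. One scalar label at a random location every $\tau$ time units, with $\tau$ arbitrarily large, already gives the minimax rate $\delta_N$ of the heat equation, uniformly in the horizon. No observability or genericity condition is needed. With $m$ labels per snapshot, the local minimax error just before a snapshot is
$$\delta_N\exp\big\{\tau(\lambda_1^++\lambda_{m+1}^++\lambda_{2m+1}^++\cdots)+o(\tau)\big\},$$
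where $\lambda_1\ge\lambda_2\ge\cdots$ are the Lyapunov exponents. We prove the corresponding formula for irregular sampling times. When $\tau$ is proportional to the logarithm of the sample size, the same sum enters the exponent of the convergence rate. The optimal estimator uses no knowledge of the Lyapunov spectrum.

## 1 Introduction

Time-dependent partial differential equations (PDEs) are rarely known together with their forcing. A learner typically has some accurate measurements of the solution and indirect, noisy information on the source. A basic statistical question is what each kind of data contributes, and how measurements should be divided between space and time.

Zhou, Chen and Teng [1] posed this question for the heat equation on a fixed time interval. They combine exact labels and noisy source values, taken at $n$ times with $m$ random points each, in an energy-regularized loss. Their motivation is unstable and nonlinear dynamics, but their theory treats a stable linear equation, and their excess risk bound grows exponentially with the horizon. Their lower bound compares only the laws of the source samples, so it does not measure the value of the labels.

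In this work we answer the question for nonlinear equations over arbitrarily long horizons. We consider
$$\mathcal Pu:=\partial_tu-\Delta u-\mathcal N(u)=f\qquad\text{on }\mathbb T^d\times[-T,0],\tag{1.1}$$
where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $u$ takes values in $\mathbb R^\nu$, and the known nonlinearity has one of two forms.

- **(RD)** $\mathcal N(u)=F(x,u,\nabla u)$ with $F$ smooth. This includes reaction–diffusion systems and viscous Hamilton–Jacobi equations.
- **(NS)** $\mathcal N(u)=-\mathbb P\operatorname{div}(u\otimes u)$, where $\nu=d\ge2$, $\mathbb P$ is the Leray projection, and all fields are divergence free.

The initial state $u(-T)$ is known and $f$ is unknown. The target is the present state $u(0)$. There are two data sets.

(1) **Labeled Data.** Given a schedule $0\le s_1\le s_2\le\cdots$ and a spacing $\tau\ge1$, we observe
$$u_\ell=\mathbf e_\ell\cdot u(X_\ell,t_\ell),\qquad t_\ell=-\tau s_\ell\ge -T.$$
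The *sensors* $(X_\ell,\mathbf e_\ell)$ are independent and uniform on $\mathbb T^d\times\mathbb S^{\nu-1}$. For a scalar equation the labels are point values. Equally spaced snapshots with $m$ points each correspond to $s_\ell=\lceil\ell/m\rceil$.

(2) **Auxiliary Data.** We observe $f_i=f(Z_i,S_i)+\zeta_i$. The points $(Z_i,S_i)$ form a Poisson process of intensity $N$ on $\mathbb T^d\times[-T,0]$, and the $\zeta_i$ are independent standard Gaussian vectors. In contrast with [1], these samples are not tied to the label locations.

For solutions of spatial smoothness $q$, the benchmark rate is
$$\delta_N=\begin{cases}(\log N/N)^{1/2},&d=1,\\ \log N/\sqrt N,&d=2,\\ (\log N/N)^{q/(2q+d-2)},&d\ge3.\end{cases}$$
Thus $\delta_N=N^{-\alpha+o(1)}$ with $\alpha=\min\{\frac12,\frac q{2q+d-2}\}$.

### 1.1 Our Contribution

**Stability from arbitrarily sparse labels.** Any trajectory that fits the source and the labels to accuracy $\delta$ has present error $O(\delta)$ (Proposition 2.1). The estimate needs no initial guess and does not depend on $T$. It holds at every positive label rate, however many unstable modes there are.

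**The sharp price of sparse sampling.** Along typical trajectories of an ergodic system, the minimax error is $\delta_Ne^{\tau\Theta+o(\tau)}$ (Theorems 3.1 and 3.2), where $s_0=0$ and
$$\Theta=\sum_{\ell\ge1}(s_\ell-s_{\ell-1})\lambda_\ell^+=\int_0^\infty\lambda^+_{1+\#\{\ell\ge1:\,s_\ell\le s\}}\,ds.\tag{1.2}$$
Read backward from the present, the formula says that each label cancels the largest remaining Lyapunov exponent.

**The balance between space and time.** For snapshots with $m$ points, (1.2) becomes
$$\Theta_m=\lambda_1^++\lambda_{m+1}^++\lambda_{2m+1}^++\cdots.$$
With spacing $\theta\log N$ for small $\theta$, and any large fixed number of snapshots, the minimax rate is $N^{-\alpha+\theta\Theta_m+o(1)}$ (Theorem 3.3). For a fixed label budget, one point per snapshot gives the best exponent.

### 1.2 Relevant Work

**Physics-Informed Machine Learning.** Sharp rates are known for linear elliptic equations with a noisy source [2] and for regression under approximate linear constraints [3]. Kernel methods that combine values with differential observations are analyzed in [4], which lists nonlinear operators as an open direction. These results concern a fixed domain, where long-time instability plays no role.

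**Data Assimilation.** Time-uniform accuracy for Navier–Stokes is known when the observations resolve a sufficiently fine mesh and arrive sufficiently often [5, 6]. It is also known for large gaps when enough Fourier modes are observed [7], and under related detectability conditions [8]. For sparse and infrequent data, the recent work [9] lengthens a predictability horizon that remains finite. Our result has no resolution or frequency condition. On the other hand, the schemes in [5, 6, 7] are explicit, while our estimator solves a nonconvex problem.

**Embedding and Intermittent Filtering.** Without noise, finitely many generic point values distinguish the elements of a smooth finite-dimensional attractor [10, 11]. Our stability proof adapts the covering and small-probability argument of that theory to approximate trajectories with time-dependent forcing. It uses the covering construction of [12] and the frequency function of [13].

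The closest precedent for (1.2) is due to Mo and Sinopoli [14, Lemmas 5 and 6]; see also [15]. They obtain this exponent as an upper bound on the inverse observability Gramian of a nondegenerate, diagonalizable, time-invariant linear system in finite dimensions. Our upper bound ends with a random version of their determinant estimate. The new parts are the global nonlinear stability, the passage to the Lyapunov spectrum of a PDE without an observability hypothesis, and the matching statistical lower bound with exact labels.

## 2 Method

Throughout, $\|\cdot\|$ is the supremum norm on $\mathbb T^d$. The search space $\mathcal U(R)$ consists of trajectories with $u$ and $\partial_tu$ continuous and
$$|u|_{\mathcal U}:=\sup_t\big(\|u(t)\|_{C^q}+\|\partial_tu(t)\|\big)\le R.$$
The true solution belongs to $\mathcal U(R)$. Assumptions A1–A3 are stated in Appendix A.

### 2.1 Design of a Stable Loss Function

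We measure the equation error after smoothing by the heat semigroup. On a window $[-H,0]$, set
$$\mathrm{Res}(v,u)=\sup_{\substack{-H\le a\le t\le0\\ t-a\le1}}\Big\|\int_a^te^{(t-\sigma)\Delta}(\mathcal Pv-\mathcal Pu)(\sigma)\,d\sigma\Big\|,$$
$$L(v,u)=\max_{t_\ell\ge-H}|\mathbf e_\ell\cdot(v-u)(X_\ell,t_\ell)|+\mathrm{Res}(v,u).$$
Both quantities satisfy the triangle inequality.

**Proposition 2.1 (Stability estimate).** *Assume A1 and A2. Fix $\bar u\in\mathcal U(R)$ on $(-\infty,0]$, satisfying (A.1) in case (NS). Fix $\tau\ge1$, $\varepsilon\in(0,\frac12)$ and $\kappa>0$. There is a constant $C$ with the following property. Let $\delta\in(0,\frac12)$, let $H\ge C\log(1/\delta)$ be an integer, and let $Q\ge1$. With probability at least $1-CQ^{-\kappa}$ over the sensors, every $v\in\mathcal U(R)$ with $L(v,\bar u)\le\delta$ satisfies*
$$\|v(t)-\bar u(t)\|\le Q\delta e^{\varepsilon|t|},\qquad -H\le t\le0.$$

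This proposition uses neither ergodicity nor the initial state.

### 2.2 Empirical Loss Minimization

Let $\mathcal Gg(t)=\int_{-T}^te^{(t-\sigma)(\Delta-1)}g(\sigma)\,d\sigma$. Fix an even $\psi\in C_c^\infty(\mathbb R^d)$ equal to $1$ near the origin, and put $h=(\log N/N)^{1/(2q+d-2)}$. We estimate $\mathcal Gf$ by
$$\hat z(x,t)=\frac1N\sum_{S_i<t}K(x-Z_i,t-S_i)f_i,\qquad K(x,\sigma)=\sum_{\xi\in\mathbb Z^d}\psi(h\xi)e^{-\sigma(1+4\pi^2|\xi|^2)+2\pi i\xi\cdot x}.$$
Take $H=\min\{T,\lceil\log^2N\rceil\}$ and a grid of mesh $1/N$ in $\mathbb T^d\times[-H,0]$. The empirical loss is
$$\hat L(v)=\max_{t_\ell\ge-H}|\mathbf e_\ell\cdot v(X_\ell,t_\ell)-u_\ell|+\max_{\rm grid}|\mathcal G\mathcal Pv-\hat z|.$$
Let $\hat v$ minimize $\hat L$, up to an error $\delta_N$, over $\{v\in\mathcal U(R):v(-T)=u(-T)\}$. Our estimator is $\hat u=\hat v(0)$. The loss is continuous under uniform convergence, so $\hat v$ can be chosen measurably from a countable dense subset.

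## 3 Theoretical Results

Let $\bar u$ be a stationary ergodic random trajectory, independent of the sensors. An example is a trajectory drawn from an ergodic measure on an attractor. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the Lyapunov exponents of the linearization of (1.1) along $\bar u$, counted with multiplicity.

We use a local minimax criterion at high confidence. Put $\beta=1-2/q$ and $r_N=\delta_N^{1-\beta/4}$, and let $\mathcal U_N$ be the set of $u\in\mathcal U(R)$ with $\sup_t\|u(t)-\bar u(t)\|\le r_N$. For an estimator $\tilde u$, define
$$\mathcal E_N(\tilde u)=\inf\Big\{x\ge0:\ \sup_{u\in\mathcal U_N}P_u\big(\|\tilde u-u(0)\|>x\big)\le\frac1N\Big\},\qquad \mathcal E_N^*=\inf_{\tilde u}\mathcal E_N(\tilde u).$$
Here $P_u$ is the law of the auxiliary data. Both errors are functions of $\bar u$ and the sensors, and $\Pr$ denotes the joint law of these. The estimators in $\mathcal E_N^*$ may know $\bar u$, whereas $\hat u$ does not.

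### 3.1 Estimation Error Bounds

In the next two theorems, $T=T_N\ge\lceil\log^2N\rceil$ is an arbitrary sequence of horizons.

**Theorem 3.1 (Convergence rate of the estimator).** *Assume A1–A3. For every $\tau\ge1$,*
$$C^+(\tau):=\limsup_{N\to\infty}\mathcal E_N(\hat u)/\delta_N<\infty\quad\text{almost surely}.$$
*For every $\eta>0$, $\Pr\big(C^+(\tau)\le e^{\tau(\Theta+\eta)}\big)\to1$ as $\tau\to\infty$.*

**Theorem 3.2 (Lower bound on estimation error).** *Assume A1–A3. For every $\tau\ge1$,*
$$C^-(\tau):=\liminf_{N\to\infty}\mathcal E_N^*/\delta_N>0\quad\text{almost surely}.$$
*For every $\eta>0$, $\Pr\big(C^-(\tau)\ge e^{\tau(\Theta-\eta)}\big)\to1$ as $\tau\to\infty$.*

Together, the theorems give $\tau^{-1}\log C^\pm(\tau)\to\Theta$ in probability.

### 3.2 Sampling Balance

For sparser labels, the Lyapunov spectrum changes the rate itself.

**Theorem 3.3 (Rates with finitely many snapshots).** *Assume A1 and A3, and let $s_\ell=\lceil\ell/m\rceil$. There is $\theta_0>0$ such that the following holds for every $\theta\in(0,\theta_0)$ and every fixed $n\ge n_0(\theta)$. If $\tau=\theta\log N$ and $T=n\tau$, then, in probability,*
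$$\frac{\log\mathcal E_N(\hat u)}{\log N}\to-\alpha+\theta\Theta_m,\qquad \frac{\log\mathcal E_N^*}{\log N}\to-\alpha+\theta\Theta_m.$$

The threshold $\theta_0$ does not depend on $n$, so the horizon can be an arbitrarily large multiple of $\log N$.

*Remark 3.4.* With a budget of $b=m/\tau$ labels per unit time, the amplification exponent is $m\Theta_m/b$. Monotonicity of the exponents gives
$$\Theta_1\le m\Theta_m\le\Theta_1+(m-1)\lambda_1^+.$$
Hence $m=1$ is optimal. Its cost $\Theta_1=\sum_i\lambda_i^+$ is the right-hand side of Pesin's entropy formula. For fixed $\tau$, extra points stop improving the exponent exactly when $m$ reaches the number of positive exponents.

## 4 Examples

### 4.1 Heat and Reaction–Diffusion Equations

For the heat equation, and for scalar equations with $F=F(x,\nabla u)$, the maximum principle gives $\lambda_1\le0$. Then $\Theta=0$, and sparse labels have no exponential cost.

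For the Allen–Cahn nonlinearity $F=a(u-u^3)$ at $\bar u=0$, the exponents are $a-4\pi^2|\xi|^2$ with $\xi\in\mathbb Z^d$. If $d=1$ and $4\pi^2<a\le16\pi^2$, then $\Theta_1=3a-8\pi^2$, $\Theta_2=2a-4\pi^2$, and $\Theta_m=a$ for $m\ge3$.

### 4.2 Navier–Stokes Equations

Let $d=2$, and let the reference force be a steady trigonometric polynomial of mean zero. The global attractor is bounded in an analytic norm [16]. Hence every ergodic measure on it satisfies A3, and the theorems hold at every Reynolds number. For $d=3$ they apply to flows with the regularity stated in A3.

## 5 Discussion

The results give the value of a label in dynamical terms. Several questions remain. We do not provide an efficient minimization algorithm. The lower bound concerns random sensors, and sensors adapted to the flow might do better. We prove Theorem 3.3 only for a fixed number of snapshots, since an arbitrary horizon would require control of the constant in Proposition 2.1 as $\tau$ grows. We also do not treat domains with boundary or non-analytic reference flows in case (NS).

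# Appendix

## A Notations and Assumptions

The state space $\mathcal X$ is $C(\mathbb T^d;\mathbb R^\nu)$, or its divergence-free subspace in case (NS). The pair $(X,\mathbf e)$ denotes a generic sensor. A statement holds with a given probability if it holds on a measurable event of that probability.

**A1 (Regularity Condition).** The number $q$ is not an integer, and $q>\max\{2,d/2-1\}$. The condition $q>d/2-1$ means $\alpha>1/4$, and it is used only in the lower bounds.

**A2 (Schedule).** There are $c,C>0$ with $s_\ell\ge c\ell-C$. There is a subsequence $(s_i')$ with $s_{i+1}'-s_i'\ge1$ such that $s_i'/i$ has a finite limit.

Equally spaced snapshots satisfy A2. So does almost every realization of Poisson snapshot times with $m$ points each.

**A3 (Reference Dynamics).** The random trajectory $(\bar u(t))_{t\in\mathbb R}$ is stationary and ergodic under time shifts, and it lies in $\mathcal U(R_0)$ for some $R_0<R$. In case (NS) there are constants $\sigma_0,R_1>0$ such that its Fourier coefficients satisfy
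$$\sup_t\sum_{\xi}e^{\sigma_0|\xi|}|\bar u_\xi(t)|\le R_1.\tag{A.1}$$

## B Background for Parabolic PDEs

### B.1 Linearization

Let $u,v$ be elements of $\mathcal U(R)$ or uniform limits of such elements. Put $A_{u,v}=\int_0^1D\mathcal N(u+r(v-u))\,dr$, so that $\mathcal N(v)-\mathcal N(u)=A_{u,v}(v-u)$. In case (RD),
$$A_{u,v}y=b_0y+\sum_ib_i\partial_iy=\sum_i\partial_i(b_iy)+\Big(b_0-\sum_i\partial_ib_i\Big)y,$$
with coefficients bounded in $C^{q-1}$. In case (NS),
$$A_{u,v}y=-\tfrac12\mathbb P\operatorname{div}\big((u+v)\otimes y+y\otimes(u+v)\big).$$
The standard heat and Oseen kernel estimates bound $e^{t\Delta}\operatorname{div}$ and $e^{t\Delta}\mathbb P\operatorname{div}$ on $L^\infty$ by $Ct^{-1/2}$. Hence, for $0<t\le2$,
$$\|e^{t\Delta}A_{u,v}\|\le Ct^{-1/2},\qquad \|e^{t\Delta}(A_{u,v}-A_{u',v'})\|\le Ct^{-1/2}\big(\|u-u'\|_{C^2}+\|v-v'\|_{C^2}\big).\tag{B.1}$$
Let $U_{u,v}(t,a)$ be the solution operator on $\mathcal X$ of $\partial_ty=\Delta y+A_{u,v}y$, defined by Duhamel's formula. We write $U=U_{\bar u,\bar u}$.

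**Lemma B.1.** *There is $C_1\ge2$ such that the following hold for $0\le t-a\le2$.*

1. *$\|U_{u,v}(t,a)\|\le C_1$. If $t-a\ge\varsigma>0$, then $\|U_{u,v}(t,a)\|_{\mathcal X\to C^q}\le C(\varsigma)$.*
2. *$\|U_{u,v}(t,a)-U_{u',v'}(t,a)\|\le C_1\sup_{[a,t]}(\|u-u'\|+\|v-v'\|)^\beta$.*
3. *If $u,v\in\mathcal U(R)$, $\mathrm{Res}(v,u)\le\delta$ and $[a,t]\subset[-H,0]$, then $w=v-u$ satisfies $\|w(t)-U_{u,v}(t,a)w(a)\|\le C_1\delta$. In particular,*
$$\|w(t)\|\le C_1(\|w(a)\|+\delta).\tag{B.2}$$

*Moreover, $L(v,u)\le C\sup_t\|v-u\|$ for $u,v\in\mathcal U(R)$.*

*Proof.* The bounds on $\mathcal X$ follow from (B.1) and the singular Gronwall inequality. For (2) we also use the interpolation $\|g\|_{C^2}\le C\|g\|^\beta\|g\|_{C^q}^{1-\beta}$. For (3) and the last assertion, apply Duhamel's formula to $\partial_tw=\Delta w+A_{u,v}w+\mathcal Pv-\mathcal Pu$.

For the smoothing bound, $A_{u,v}$ loses one derivative in the Hölder–Zygmund scale up to order $q$. The heat semigroup gains any order less than two with an integrable singularity. Finitely many applications of Duhamel's formula therefore reach $C^q$. ∎

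In particular, solutions of the linear equation are classical after the initial time.

Put $[\Phi]=\|\partial_t\Phi\|_{L^2_{t,x}}+\|\Phi\|_{L^2_tH^2_x}$. If $v$ and $v+\Phi$ lie in $\mathcal U(R)$, Taylor's formula and the $L^2$ boundedness of $\mathbb P$ give
$$\|\mathcal P(v+\Phi)-\mathcal Pv\|_{L^2_{t,x}}\le C[\Phi],\qquad \|\mathcal N(v+\Phi)-\mathcal N(v)-A_{v,v}\Phi\|_{L^2_x}\le C\|\Phi\|_{C^1}^2.\tag{B.3}$$

### B.2 Unique Continuation

**Lemma B.2.** *Let $y$ solve $\partial_ty=\Delta y+A_{u,v}y$ on $(0,2]$, with $y(2)\ne0$. In case (NS), suppose that $u$ satisfies (A.1) and that $v-u=\mu y$ for a constant $\mu\ge0$. Then $\Pr(\mathbf e\cdot y(X,t_*)=0)=0$ for every $t_*\in[1,2]$.*

*Proof.* By forward uniqueness, $y(t)\neq0$ in $\mathcal X$ for every $t$. It suffices to show that $y(x,t_*)\ne0$ for almost every $x$.

*Case (RD).* We use Poon's frequency function [13]. For $x_0\in\mathbb T^d$ and $0<\varsigma\le\frac14$, put
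$$W(z,\sigma)=y(x_0+\sqrt s\,z,\ t_*+\varsigma-s),\qquad s=e^{-\sigma}\in[\varsigma,\tfrac12].$$
Let $\gamma=N(0,2I_d)$. The operator $\mathcal L=-\Delta+\frac z2\cdot\nabla$ is self-adjoint in $L^2(\gamma)$. We have $\partial_\sigma W+\mathcal LW=G$ with $|G|\le C(s|W|+\sqrt s\,|\nabla W|)$. The quotient $\Lambda=\|\nabla W\|_\gamma^2/\|W\|_\gamma^2$ therefore satisfies
$$\Lambda'=\frac{-2\|(\mathcal L-\Lambda)W\|_\gamma^2+2\langle(\mathcal L-\Lambda)W,G\rangle_\gamma}{\|W\|_\gamma^2}\le\frac{\|G\|_\gamma^2}{2\|W\|_\gamma^2}\le Ce^{-\sigma}(1+\Lambda).$$
At $s=\frac12$, $\Lambda$ is a continuous function of $(x_0,\varsigma)\in\mathbb T^d\times[0,\frac14]$. Hence $\Lambda\le\Lambda_1$ at $s=\varsigma$, uniformly in $x_0$ and $\varsigma$.

Let $g=|W|/\|W\|_\gamma$ at $s=\varsigma$. Jensen's inequality and the Gaussian logarithmic Sobolev inequality [17] give
$$-\log\gamma(g\ne0)\le\int g^2\log g^2\,d\gamma\le4\int|\nabla g|^2d\gamma\le4\Lambda_1.$$
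This says that $e^{\varsigma\Delta}\mathbf 1_{\{y(t_*)\ne0\}}\ge e^{-4\Lambda_1}$ everywhere. Letting $\varsigma\to0$ shows that the indicator is positive almost everywhere.

*Case (NS).* Now $\partial_ty=\Delta y-\mathbb P\operatorname{div}(u\otimes y+y\otimes u+\mu y\otimes y)$. Bootstrapping shows that $y(a)$ is bounded in every $C^j$ for $a\in[\frac12,2]$. Following [16], solve this equation from time $a$ in the norm
$$\sup_{a\le t\le a+\varsigma}\sum_\xi e^{(t-a)|\xi|}|y_\xi(t)|,\qquad\varsigma\le\sigma_0.$$
The weighted sum is submultiplicative, and $|\xi|e^{t|\xi|-4\pi^2t|\xi|^2}\le Ct^{-1/2}$ on $\mathbb Z^d$. So Duhamel's map is a contraction on a ball for some $\varsigma>0$ independent of $a$. By uniqueness of bounded mild solutions, its fixed point is $y$. Thus $y(t_*)$ is real analytic and nonzero, and its zero set is null. ∎

### B.3 Lyapunov Exponents

For $t>a$, the operators $U(t,a)$ are compact and depend continuously on $\bar u$, by Lemma B.1. They are uniformly bounded for $t-a\le1$, and injective by backward uniqueness [18]. We use the multiplicative ergodic theorem on separable Banach spaces in its tempered form.

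**Theorem B.3 ([19]).** *Under A3 the exponents are deterministic, and only finitely many, say $k$, are nonnegative. Almost surely there are solutions $\phi_1,\dots,\phi_k$ of the linearized equation on $(-\infty,0]$ and functionals $\phi_i^*(t)=\phi_i^*(0)U(0,t)$ dual to the $\phi_i(t)$. The space $E(t)=\operatorname{span}_i\phi_i(t)$ is stationary in $t$, and the projections $\Pi(t)=I-\sum_i\phi_i(t)\phi_i^*(t)$ commute with $U$. There is $\gamma_0>0$ such that, for every $\varepsilon>0$ and $a\le t\le0$,*
$$\|\phi_i(t)\|\lesssim e^{-(\lambda_i-\varepsilon)|t|},\qquad\|\phi_i^*(t)\|\lesssim e^{(\lambda_i+\varepsilon)|t|},\qquad\|U(t,a)\Pi(a)\|\lesssim e^{-\gamma_0(t-a)+\varepsilon|a|}.$$

Here and below, $\lesssim$ hides an almost surely finite factor that may depend on $\bar u$, the sensors and $\varepsilon$, but not on $\tau$, $N$ or $\delta$. Such a factor is at most $e^{\varepsilon\tau}$ with probability tending to one as $\tau\to\infty$. Constants in $O(\varepsilon)$ depend only on $k$ and $s_k$.

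## C Proof of Main Results

We first prove the stability estimate, which reduces the upper bound to a linear problem. That problem is governed by a random $k\times k$ matrix. The cofactors of the same matrix then give the alternative for the lower bound.

### C.1 Stability of the Loss Function

**Lemma C.1.** *Let $\bar u$ be as in Proposition 2.1. For $B\ge1$ and $\eta>0$ there is $\vartheta>0$ with the following property. Let $v\in\mathcal U(R)$, $w=v-\bar u$, $[a,a+2]\subset[-H,0]$ and $\mu=\|w(a+2)\|>0$. If $\|w(a)\|\le B\mu$ and $\mathrm{Res}(v,\bar u)\le\vartheta\mu$, then*
$$\Pr\big(|\mathbf e\cdot w(X,t)|\le\vartheta\mu\big)\le\eta\qquad\text{for all }t\in[a+1,a+2].$$

*Proof.* Otherwise there are counterexamples with $\vartheta_j\to0$. Shift each to $a=0$. Along a subsequence, the shifted $\bar u$ and $v$ converge uniformly on $[0,2]$ to limits $u$ and $v$, while $\mu_j\to\mu_\infty$ and the offending times converge to some $t_*\in[1,2]$.

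Put $y_j=w_j/\mu_j$, and let $U_j$ be the corresponding solution operator. Lemma B.1(3) gives $y_j(t)=U_j(t,0)y_j(0)+o(1)$, with $\|y_j(0)\|\le B$. By Lemma B.1(1), (2) and a diagonal argument, a subsequence converges locally uniformly on $(0,2]$ to a solution $y$ of $\partial_ty=\Delta y+A_{u,v}y$.

We have $\|y(2)\|=1$ and $v-u=\mu_\infty y$, and (A.1) passes to the limit. The reverse Fatou lemma gives $\Pr(\mathbf e\cdot y(X,t_*)=0)\ge\eta$. This contradicts Lemma B.2. ∎

*Proof of Proposition 2.1.* By (B.2), it suffices to treat integer times and large $Q$. For $v\in\mathcal U(R)$ with $\mathrm{Res}(v,\bar u)\le\delta$, write $w=v-\bar u$ and $x_i=\|w(-i)\|/\delta$.

**Step 1: Choice of a window.** Suppose that $\max_{0\le i\le H}e^{-\varepsilon i}x_i\ge Q$. Let $j$ attain the maximum, and define the integer $b$ by $2^b\le x_j<2^{b+1}$. Then
$$Q/2\le2^b\le2R/\delta,\qquad j\le(b+1)/\varepsilon,\qquad x_{j+i}\le2^ix_j\quad(0\le i\le H-j).\tag{C.1}$$
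Let $\mathcal V_{j,b}$ be the set of such $v$. It does not depend on the sensors.

Put $J=\lfloor b/(2\log_2(C_1+1))\rfloor$ and $I=2J+b+2$. The assumption on $H$ ensures that $j+I\le H$. By (B.2), $x_j+1\le(C_1+1)^i(x_{j+i}+1)$. Therefore
$$x_{j+i}\ge2^{b/2}-1,\qquad0\le i\le J.\tag{C.2}$$

**Step 2: Covering.** Suppose that a subfamily of $\mathcal V_{j,b}$ has diameter at most $D$ at time $a$, where $D\ge32C_1\delta$. Fix a member $v_0$. By Lemma B.1, each difference $(v-v_0)(a+1)$ lies within $2C_1\delta$ of $D\mathcal B$, where $\mathcal B$ is a fixed ball in $C^q$.

Partition $\mathcal B$ into $K_0$ sets of diameter at most $1/8$ in $\mathcal X$. This splits the subfamily into $K_0$ parts, each of diameter at most $D/8+4C_1\delta\le D/4$ at time $a+1$.

By (C.1), $\mathcal V_{j,b}$ has diameter at most $2^{I+b+2}\delta=4^{I-J}\delta$ at time $-j-I$. Apply the splitting $I$ times, replacing $D$ by $\max\{D/4,32C_1\delta\}$ each time, and use (B.2) between integers. We obtain at most $K_0^I$ classes, each of diameter at most $C_2\delta$ throughout $[-j-J,-j]$.

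Choose a representative of each class. If some $v\in\mathcal V_{j,b}$ satisfies $L(v,\bar u)\le\delta$, then the error $w$ of its representative satisfies
$$|\mathbf e_\ell\cdot w(X_\ell,t_\ell)|\le(C_2+1)\delta\qquad\text{whenever }t_\ell\in[-j-J,-j].\tag{C.3}$$

**Step 3: Many labels test each representative.** Fix a representative. For large $b$, (B.2) and (C.2) show that the numbers
$$d_i=\log(2C_1x_{j+i}/x_{j+i-1}),\qquad 1\le i\le J,$$
are nonnegative. By (C.1), their sum is at most $J\log(4C_1)$.

Call $i\in\{1,\dots,J-1\}$ *good* if $x_{j+i+1}\le Bx_{j+i-1}$. Any other index has $d_i+d_{i+1}>\log B$, so at most $2J\log(4C_1)/\log B$ indices are not good.

Since $j=O(b)$ and $J\asymp b$, A2 gives $c_2>0$ such that, for large $b$, at least $2c_2J$ of the intervals $(-j-i,-j-i+1]$ with $1\le i<J$ contain a label time. Fix $B$ so large that at least $c_2J$ of these indices are good.

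Given $\eta\in(0,1)$, take $\vartheta$ from Lemma C.1, and take $b$ so large that $\vartheta(2^{b/2}-1)\ge C_2+1$. For each good $i$, that lemma applies with $a=-j-i-1$. The sensors are independent, so (C.3) has probability at most $\eta^{c_2J}$.

**Step 4: Union bound.** Since $I\asymp J\asymp b$, we can fix $\eta$ so that $K_0^I\eta^{c_2J}\le2^{-(\kappa+1)b}$ for all large $b$. Summing over $j\le(b+1)/\varepsilon$ and $2^b\ge Q/2$ gives a total probability of at most $CQ^{-\kappa}$. ∎

### C.2 Control of the Empirical Loss

**Lemma C.2.** *For every $u\in\mathcal U(R)$, we have $P_u(L(\hat v,u)\le C\delta_N)\ge1-1/N$, with $C$ independent of $u$, $T$ and the sensors.*

*Proof.* For $v\in\mathcal U(R)$,
$$z_v:=\mathcal G\mathcal Pv=v-e^{(t+T)(\Delta-1)}v(-T)-\mathcal G(v+\mathcal N(v)).$$
Thus $z_v$ is uniformly bounded in $C^q$. Since $\partial_tz_v=\Delta z_v-z_v+\mathcal Pv$, it is uniformly Lipschitz in space and time.

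The mean of $\hat z$ is $z_u$ filtered by the multiplier $\psi(h\xi)$. Its kernel has vanishing moments of all positive orders, so the bias is at most $Ch^q\le C\delta_N$.

We have $\|K\|_\infty\le Ch^{-d}$. By Parseval's identity, $\|K\|_{L^2}^2$ is at most a constant times $1$, $\log N$ or $h^{2-d}$, for $d=1$, $d=2$ or $d\ge3$ respectively. By the exponential formula for Poisson processes, each component of $\hat z-\mathbb E\hat z$ has log-moment generating function at most $Cr^2\|K\|_{L^2}^2/N$ for $|r|\,\|K\|_\infty\le N$. Chernoff's bound and a union bound over the grid give, with probability at least $1-1/N$,
$$\max_{\rm grid}|\hat z-\mathbb E\hat z|\le C\Big(\|K\|_{L^2}\sqrt{\tfrac{\log N}N}+\tfrac{h^{-d}\log N}{N}\Big)\le C\delta_N.$$
Here we used $h^{-d}\log N/N=h^{2q-2}\le h^q$.

On this event $\hat L(u)\le C\delta_N$, and hence $\hat L(\hat v)\le C\delta_N$. This bounds the label term. By the Lipschitz bound, $z=z_{\hat v}-z_u$ is at most $C\delta_N$ on all of $[-H,0]$. The identity
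$$\int_a^te^{(t-\sigma)\Delta}(\mathcal P\hat v-\mathcal Pu)\,d\sigma=z(t)-e^{(t-a)\Delta}z(a)+\int_a^te^{(t-\sigma)\Delta}z\,d\sigma$$
then bounds the residual. ∎

### C.3 The Linearized Problem

Define the matrix $M_{\ell i}=\mathbf e_\ell\cdot\phi_i(X_\ell,t_\ell)$ for $\ell,i\le k$. By Theorem B.3,
$$|M_{\ell i}|\lesssim e^{-\tau s_\ell(\lambda_i-\varepsilon)}.\tag{C.4}$$

**Lemma C.3.** *Let $i_1,\dots,i_j\le k$ be distinct, and let $D=\det(M_{\ell i_r})_{\ell,r\le j}$. Then $D\ne0$ almost surely. With probability tending to one as $\tau\to\infty$,*
$$|D|\ge\exp\Big\{-\tau\Big(\sum_{\ell\le j}s_\ell\lambda_{i_\ell}+O(\varepsilon)\Big)\Big\}.$$

*Proof.* Put
$$\pi(\eta)=\mathbb E\sup_{g\in E(t),\,\|g\|=1}\Pr\big(|\mathbf e\cdot g(X)|\le\eta\mid\bar u\big).$$
By stationarity, this does not depend on $t$. Lemma B.2 applies to each nonzero $g\in E(t)$, and the unit sphere of $E(t)$ is compact. The reverse Fatou lemma and dominated convergence therefore give $\pi(\eta)\to0$ as $\eta\to0$.

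For functionals $\psi_1,\dots,\psi_j$ on $\mathcal X$, consider $\det\big(\psi_\ell(\phi_{i_r}(t_\ell))\big)_{\ell,r}$. It equals $1$ when $\psi_\ell=\phi_{i_\ell}^*(t_\ell)$ for all $\ell$. It equals $D$ when $\psi_\ell(g)=\mathbf e_\ell\cdot g(X_\ell)$ for all $\ell$. Pass from the first choice to the second one row at a time.

Before step $\ell$, expansion along row $\ell$ writes the determinant as $\phi_{i_\ell}^*(t_\ell)(g)$. Here $g\in E(t_\ell)$ depends only on $\bar u$ and the first $\ell-1$ sensors. After the step, the determinant equals $\mathbf e_\ell\cdot g(X_\ell)$. Except with probability $\pi(\eta)$, its modulus is thus multiplied by at least $\eta/\|\phi_{i_\ell}^*(t_\ell)\|$. Hence
$$\Pr\Big(|D|\ge\eta^j\prod_{\ell\le j}\|\phi_{i_\ell}^*(t_\ell)\|^{-1}\Big)\ge1-j\pi(\eta).$$
Let $\eta\to0$ for the first claim. For the second, take $\eta=e^{-\varepsilon\tau}$ and use Theorem B.3. ∎

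**Lemma C.4.** *Let $0<\varepsilon<\gamma_0/4$. There is an almost surely finite $\Gamma(\tau)$, satisfying $\Gamma(\tau)\le e^{\tau(\Theta+O(\varepsilon))}$ with probability tending to one, such that the following holds for all $\delta>0$. Let $w:(-\infty,0]\to\mathcal X$ vanish for all sufficiently negative times. Suppose that*
$$\|w(t)-U(t,j)w(j)\|\le\delta e^{\varepsilon|j|}\qquad\text{for all integers }j<0\text{ and }t\in[j,j+1],\tag{C.5}$$
*and that $|\mathbf e_\ell\cdot w(X_\ell,t_\ell)|\le\delta$ for $\ell\le k$. Then $\|w(0)\|\le\Gamma(\tau)\delta$.*

*Proof.* Put $\omega_j=w(j+1)-U(j+1,j)w(j)$ and $c_i=\phi_i^*(0)w(0)$. Theorem B.3 gives
$$\|\Pi(j)w(j)\|\le\sum_{a<j}\|U(j,a+1)\Pi(a+1)\omega_a\|\lesssim\delta e^{2\varepsilon|j|},$$
$$|\phi_i^*(j)w(j)-c_i|\le\sum_{j\le a<0}|\phi_i^*(a+1)\omega_a|\lesssim\delta e^{(\lambda_i+2\varepsilon)|j|}.$$
Together with (C.5), these yield
$$\Big\|w(t)-\sum_ic_i\phi_i(t)\Big\|\lesssim\delta e^{3\varepsilon|t|},\qquad t\le0.$$
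If $k=0$, we are done. Otherwise the labels give $|Mc|\lesssim\delta e^{3\varepsilon\tau s_k}$. The matrix $M$ is invertible by Lemma C.3, so
$$\|w(0)\|\lesssim\delta(1+\|M^{-1}\|)e^{3\varepsilon\tau s_k}.$$

Consider any pairing of $k-1$ of the numbers $s_1,\dots,s_k$ with $k-1$ of the numbers $\lambda_1,\dots,\lambda_k$. All of them are nonnegative. By the rearrangement inequality, the sum of the products is at least $\sum_{\ell<k}s_\ell\lambda_{\ell+1}$. With (C.4), this bounds every cofactor of $M$. Cramer's rule and Lemma C.3 give, with probability tending to one,
$$\tau^{-1}\log\|M^{-1}\|\le\sum_{\ell\le k}s_\ell\lambda_\ell-\sum_{\ell<k}s_\ell\lambda_{\ell+1}+O(\varepsilon)=\Theta+O(\varepsilon).\qquad∎$$

### C.4 Upper Bound on Estimation Error

*Proof of Theorem 3.1.* Fix $\tau$ and a small $\varepsilon>0$. Let $u\in\mathcal U_N$, and let $v\in\mathcal U(R)$ satisfy $L(v,u)\le C\delta_N$. By Lemma B.1, $L(v,\bar u)\le C'r_N$.

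Conditionally on $\bar u$, apply Proposition 2.1 with $\delta=C'r_N$, with $Q=\delta_N^{-\beta/8}$, and with $\varepsilon/2$ in place of $\varepsilon$. For large $\kappa$, the failure probabilities are summable in $N$. So almost surely, for all large $N$ and simultaneously for all such $u$ and $v$,
$$\|u(t)-\bar u(t)\|+\|v(t)-\bar u(t)\|\le\delta_N^{1-\beta/2}e^{\varepsilon|t|/2},\qquad-H\le t\le0.$$

Let $w=v-u$ on $[-H,0]$, and $w=0$ before $-H$. Since $(1-\beta/2)(1+\beta)\ge1$, Lemma B.1(2) and (3) give
$$\|w(t)-U(t,j)w(j)\|\le C\delta_N+C\big(\delta_N^{1-\beta/2}e^{\varepsilon|j|/2}\big)^{1+\beta}\le C\delta_Ne^{\varepsilon|j|}$$
for $-H\le j<0$ and $t\in[j,j+1]$. The same bound holds for $j=-H-1$, because $2R\le\delta_Ne^{\varepsilon H}$ for large $N$.

For large $N$, the first $k$ labels lie in the window. Lemma C.4 gives $\|w(0)\|\le C\Gamma(\tau)\delta_N$. By Lemma C.2, this applies to $v=\hat v$ with $P_u$-probability at least $1-1/N$. Thus $C^+(\tau)\le C\Gamma(\tau)$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

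### C.5 Lower Bound on Estimation Error

Suppose that $u'\in\mathcal U_N$ has the same initial state and labels as $\bar u$, and that
$$\|\mathcal Pu'-\mathcal P\bar u\|_{L^2_{t,x}}\le\sqrt{\log N/N}.\tag{C.6}$$
The Kullback–Leibler divergence between the two data laws is $\frac N2\|\mathcal Pu'-\mathcal P\bar u\|_{L^2}^2\le\frac12\log N$. Every test between them has maximal error probability at least $\frac14e^{-\mathrm{KL}}$ [20, Theorem 2.2]. This exceeds $1/N$ for $N>16$, so
$$\mathcal E_N^*\ge\tfrac12\|u'(0)-\bar u(0)\|.\tag{C.7}$$
We need to match the labels exactly. The next lemma changes a single label at small statistical cost.

**Lemma C.5.** *Let $N$ be large. For $\varrho\in(0,\frac12]$, a point $(x_0,t_0)$ and a unit vector $\mathbf e$, there is a smooth field $\Phi$, divergence free in case (NS), supported in $\{|x-x_0|<\varrho,\ |t-t_0|<1\}$, such that*
$$\Phi(x_0,t_0)=\delta_N\mathbf e,\qquad\sup|\Phi|\le C\delta_N,\qquad|\Phi|_{\mathcal U}\le C\varrho^{-q},\qquad[\Phi]\le C\varrho^{-q}\sqrt{\log N/N}.$$

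*Proof.* Let $\chi_0$ be a smooth cutoff supported in $\{|x|<1,|t|<1\}$ and equal to $1$ on $\{|x|\le\frac12,|t|\le\frac14\}$. In case (RD), put $\varphi=\chi_0\mathbf e$. In case (NS), define the components by
$$\varphi^i=(d-1)^{-1}\sum_j\partial_j\big(\chi_0(\mathbf e^ix^j-\mathbf e^jx^i)\big).$$
In both cases $\varphi=\mathbf e$ on the smaller cylinder. The fields $\varphi_r=\varphi((x-x_0)/r,(t-t_0)/r^2)$ satisfy $|\varphi_r|_{\mathcal U}\le Cr^{-q}$ and $[\varphi_r]\le Cr^{(d-2)/2}$ for $r\le\frac12$.

For $d=1$, take $\Phi=\delta_N\varphi_\varrho$. For $d\ge3$, take $\Phi=\delta_N\varphi_{\varrho h}$, and use $\delta_N=h^q$.

For $d=2$, take $\Phi=\delta_NJ^{-1}\sum_{0\le i<J}\varphi_{2^{-i}\varrho}$ with $J=\lfloor\log_2N/(4q)\rfloor$. The derivatives of the summands have essentially disjoint supports, and the $L^2$ norms of the summands are summable. Hence $[\Phi]\le C\delta_N/\sqrt J$. Also $|\Phi|_{\mathcal U}\le C\varrho^{-q}\delta_NN^{1/4}$. These are the required bounds. ∎

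For $\ell\ge1$, let $\varrho_\ell$ be the minimum of $\frac12$ and the distances from $X_\ell$ to the points $X_{\ell'}$ with $\ell'\ne\ell$ and $s_{\ell'}\le s_\ell+1$. By A2 there are at most $C(1+s_\ell)$ such points. Thus $\Pr(\varrho_\ell<(1+s_\ell)^{-3})\le C(1+s_\ell)^{-2}$, which is summable. The Borel–Cantelli lemma gives
$$\varrho_\ell^{-1}\lesssim(1+s_\ell)^3.\tag{C.8}$$
Let $\Phi_\ell$ be the field of Lemma C.5 for $\varrho_\ell$, $(X_\ell,t_\ell)$ and $\mathbf e_\ell$. Since $\tau\ge1$, it vanishes at every other label point.

*Proof of Theorem 3.2.*

**Step 1: The baseline.** Apply Lemma C.5 at the point $(0,0)$, with $\varrho$ smaller than the distance from $0$ to every $X_\ell$ with $s_\ell\le1$. For a small constant $c$, the trajectory $u'=\bar u+c\varrho^q\Phi$ meets the conditions for (C.7). Hence
$$\mathcal E_N^*\ge\tfrac12c\varrho^q\delta_N\tag{C.9}$$
for large $N$, where $\varrho>0$ does not depend on $\tau$. This proves the first claim, and the second when $\Theta=0$.

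**Step 2: A perturbation that misses the recent labels.** Assume $\Theta>0$. Let $p\ge1$ be the number of positive exponents, so that $s_p>0$, and let $\varepsilon<\lambda_p/2$. Define
$$Y(t)=\exp\Big\{\tau\sum_{\ell\le p}s_\ell(\lambda_\ell-\varepsilon)-\varepsilon\tau\Big\}\,\det\begin{pmatrix}M_{11}&\cdots&M_{1p}\\ \vdots&&\vdots\\ M_{p-1,1}&\cdots&M_{p-1,p}\\ \phi_1(t)&\cdots&\phi_p(t)\end{pmatrix},$$
expanded along the last row. This solves the linearized equation. Its labels vanish for $\ell<p$, because two rows then coincide.

For $t\le t_p$, (C.4), Theorem B.3 and the rearrangement inequality give
$$\|Y(t)\|\lesssim e^{-\varepsilon\tau}e^{-\lambda_p(t_p-t)/2}.\tag{C.10}$$
The cofactor of $\phi_1$ uses rows $1,\dots,p-1$ and columns $2,\dots,p$. Applying $\phi_1^*(0)$ and Lemma C.3 gives, with probability tending to one,
$$\|Y(0)\|\ge e^{\tau(\Theta-O(\varepsilon))}.\tag{C.11}$$
By (C.8), (C.10) and A2,
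$$\Sigma:=\sum_{\ell\ge p}\varrho_\ell^{-q}\|Y(t_\ell)\|\lesssim e^{-\varepsilon\tau}.$$

Fix a small constant $c_0>0$. Let $G_\tau$ be the event that (C.11) holds, that $\Sigma\le c_0$, and that $\|Y(t)\|\le e^{-\lambda_p(t_p-t)/2}$ for all $t\le t_p$. This event does not depend on $N$, and $\Pr(G_\tau)\to1$. On $G_\tau$, Lemma B.1(1) gives $|Y|_{\mathcal U}\le Ce^{C_3\tau}$, where $C_3=s_p\log C_1$.

**Step 3: Correction of the earlier labels.** Work on $G_\tau$, with $\tau s_p>1$, and suppose that
$$\tau\le\theta_0\log N,\qquad H\ge\tau s_p+2+\lambda_p^{-1}\log N.\tag{C.12}$$
Here $\theta_0>0$ is chosen so that $C_3\theta_0<\min\{\alpha\beta/4,\ \alpha-\frac14\}$.

Let $\chi(t)$ be a smooth cutoff with values in $[0,1]$, equal to $0$ for $t\le-H+1$ and to $1$ for $t\ge-H+2$. Put
$$u^{(1)}=\bar u+\delta_N\chi Y,\qquad u'=u^{(1)}-\sum_{\ell\ge p}\chi(t_\ell)\big(\mathbf e_\ell\cdot Y(X_\ell,t_\ell)\big)\Phi_\ell.$$
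Then $u'$ has exactly the labels and the initial state of $\bar u$. Moreover,
$$|u'-\bar u|_{\mathcal U}\le C\delta_Ne^{C_3\tau}+Cc_0,\qquad\sup_t\|u'-\bar u\|\le C\delta_Ne^{C_3\tau}.$$
The same bounds hold for $u^{(1)}$. So both trajectories lie in $\mathcal U_N$ when $c_0$ is small and $N$ is large.

By (C.12), $\|Y\|\le N^{-1/2}$ on the support of $\chi'$. Hence (B.3) and Lemma C.5 give
$$\|\mathcal Pu^{(1)}-\mathcal P\bar u\|_{L^2}\le C\delta_NN^{-1/2}+C\sqrt H\,\delta_N^2e^{2C_3\tau}=o(N^{-1/2}),$$
$$\|\mathcal Pu'-\mathcal Pu^{(1)}\|_{L^2}\le Cc_0\sqrt{\log N/N}.$$
Thus (C.6) holds for small $c_0$. The corrections vanish at time $0$, so (C.7) and (C.11) give
$$\mathcal E_N^*\ge\tfrac12\delta_Ne^{\tau(\Theta-O(\varepsilon))}\quad\text{on }G_\tau.\tag{C.13}$$
This is valid under (C.12) for all $N$ beyond a deterministic threshold. For fixed $\tau$, (C.12) holds for all large $N$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

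### C.6 Sampling Balance

*Proof of Theorem 3.3.* Here $H=T=n\theta\log N$ for large $N$. If $\Theta_m=0$, the lower bound is (C.9). Otherwise (C.12) holds for large $N$ once $n\ge s_p+1+1/(\theta\lambda_p)$, and the lower bound is (C.13).

For the upper bound, move the time origin to $-j\tau$, for each $0\le j<n$. The labels strictly before that time again have schedule $\lceil\ell/m\rceil$. By stationarity, Lemma C.4 provides constants $\Gamma_j$ that are all at most $e^{\tau(\Theta_m+O(\varepsilon))}$ with probability tending to one. Work on this event, with $\varepsilon$ so small that the $O(\varepsilon)$ term is at most $1$.

Let $u\in\mathcal U_N$, and suppose that $L(\hat v,u)\le C\delta_N$. Put $w=\hat v-u$. Since $w(-T)=0$, we extend $w$ by zero, and it then matches all labels before $-T$ as well. We prove by downward induction on $j$ that
$$\|w(-j\tau)\|\le C_4\delta_Ne^{\tau(\Theta_m+O(\varepsilon))}.\tag{C.14}$$
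The case $j=n$ is trivial. If (C.14) holds for all larger indices, then (B.2) gives
$$\sup_{t\le-j\tau}\|w(t)\|\le C\delta_Ne^{(\Theta_m+1)\tau}(C_1+1)^{\tau+1}\le r_N$$
for large $N$. The last inequality holds once $\theta_0(\Theta_m+1+\log(C_1+1))<\alpha\beta/4$, a condition that does not involve $n$.

Thus $u$ and $\hat v$ stay within $2r_N$ of $\bar u$ up to time $-j\tau$. Since $r_N^{1+\beta}\le\delta_N$, Lemma B.1(2) and (3) give (C.5) for the shifted origin with $\delta=C_4\delta_N$. Here $C_4$ depends only on the constants in Lemmas B.1 and C.2. Lemma C.4 now yields (C.14).

The case $j=0$ and Lemma C.2 give $\mathcal E_N(\hat u)\le N^{-\alpha+\theta\Theta_m+\theta\,O(\varepsilon)+o(1)}$ with probability tending to one. Since $\mathcal E_N^*\le\mathcal E_N(\hat u)$ and $\varepsilon$ is arbitrary, both limits follow. ∎
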